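# A SHORT CONVERGENCE PROOF FOR RAP, WITH THE EXACT ERROR FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RAP is a Byzantine-robust federated method that validates fresh and accumulated client gradients against a trial function held by the server. Its main theorem asserts a communication bound for every accuracy $\varepsilon>0$. That statement is false as printed: in a one-dimensional example, the gradient norm never falls below an explicit level $\rho$ set by heterogeneity and trial-function error. We give a short, self-contained proof that RAP reaches every accuracy $\varepsilon>\rho$. Once $\varepsilon$ exceeds $\rho$ by any fixed factor, we obtain the asserted bound and improve it by the ratio of total to selected clients. The proof follows a single honest client and rests on one inequality for one round.

## 1 INTRODUCTION

In Byzantine-robust federated learning, a server trains a model with $M$ clients, some of which may send arbitrary messages. If $\mathcal G$ is the unknown set of honest clients and $f_m$ is the expected loss of client $m$, the task is

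$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1{|\mathcal G|}\sum_{m\in\mathcal G}f_m(x)\Big].\tag{1}$$

RAP (Anonymous, 2027), whose paper we call *the source*, treats the case where $C$ clients are selected per round and client $m$ is available with probability $q_m$. It works in epochs with starting points $x^{k,0}$. Reaching $\varepsilon$-*accuracy* means $\mathcal E_K(f)\le\varepsilon^2$, where

$$\mathcal E_K(f)=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k,0})\|^2 .$$

Theorem 3.5 of the source, restated there as Corollary F.6, asserts that this takes

$$\mathcal O\left(\frac{M^2}{C}\left(\frac{\Delta L}{\varepsilon^2}+\frac{\Delta L(\sigma^2+\delta_2)}{\varepsilon^4q_{\min}}+\zeta\right)\right)\tag{2}$$

device communications. Here $q_{\min}=\min_{m\in\mathcal G}q_m$, and the other constants are defined in Section 3.2.

This cannot hold for all $\varepsilon$. RAP follows the trial function, whose minimizer need not be stationary for $f$. In the source's proof, a term $3(1-\theta)\gamma\delta_2/2$ is lost in the last step of Theorem F.5. Corollary F.6 then counts the non-vanishing error $\zeta$ as a number of epochs. We therefore prove the theorem with a restriction on $\varepsilon$, and show that the restriction is necessary.

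**Our contributions.**

- We prove convergence from a single one-round inequality. Heterogeneity enters only at the end, through the triangle inequality.
- We find the exact worst-case accuracy threshold $\rho$. For $\varepsilon\ge(1+c)\rho$ with fixed $c>0$, we improve (2) by a factor $M/C$, on a larger parameter range (Theorem 3.4). For $\varepsilon<\rho$, no finite bound holds (Proposition 3.5).
- The source assumes that the server acts as an honest client in every round. The same inequality also gives a corrected Theorem F.5 when each round merely includes some honest client (Theorem 3.6).

## 2 RELATED WORK

**Trial-function aggregation.** MERITFED (Tupitsa et al., 2024) and AUTOBANT (Molodtsov et al., 2026) choose aggregation weights by minimizing a validation loss over the simplex. The idea of comparing the optimal weights with a feasible honest choice comes from this line of work. Neither method reuses accumulated gradients. RAP adds them, following Bylinkin et al. (2025).

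The only earlier analysis of RAP known to us is Appendix F of the source. It compares with the average of the honest cohort, splits the surrogate increment into four terms, unrolls a recursion, and evaluates two double geometric series. We keep its opening use of convexity and need none of these steps.

**Random epochs and potentials.** Replacing an outer loop by coin tosses is the device behind loopless SVRG (Hofmann et al., 2015; Kovalev et al., 2020). Adding a squared memory term to the objective is familiar from error feedback (Richtárik et al., 2021). We apply both ideas to the surrogate of one client. Our passage from rounds to epochs is a form of the geometric-stopping identity used by Lei & Jordan (2017) and Allen-Zhu (2018). We handle gradient bias by polarization, as in Ajalloeian & Stich (2020).

**Error floors.** Heterogeneity is known to force a residual error in Byzantine learning (Karimireddy et al., 2022; Allouah et al., 2023). Such a term appears in the AUTOBANT bound and, under partial participation, in Otsuka et al. (2025). Our example determines its exact value for RAP. No result from any of these papers is assumed in our proofs.

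## 3 METHODOLOGY

### 3.1 ALGORITHM DESIGN

The server has index $1$ and population loss $f_1$. Its trial function $\hat f$ is the empirical version of $f_1$ on a trusted sample, which we regard as fixed. Algorithm 1 is RAP, with each minimization over simplex weights written as a minimization over a convex hull. The indicators $\eta_m,\psi_m\sim\mathrm{Bernoulli}(q_m)$ record availability.

> **Algorithm 1** RAP, with parameters $\gamma>0$, $\theta\in[0,1]$, $p\in(0,1]$
>
> Start at $x=x^{0,0}$ with all surrogates $s_m=0$. Epoch $k$ has $H^k\sim\mathrm{Geom}(p)$ rounds, with mean $1/p$. In each round:
>
> 1. Select $C$ clients. Every honest client forms $a_m=\eta_m\nabla f_m(x,\xi_m)/q_m$.
> 2. Set $v_m=a_m$ for selected honest clients and $v_m=0$ for unselected clients.
> 3. Let $y$ minimize $\hat f$ on $\operatorname{conv}\{x-\gamma v_m\}_{m=1}^M$, and let $z$ minimize $\hat f$ on $\operatorname{conv}\{x-\gamma s_m\}_{m=1}^M$.
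> 4. Update $x\leftarrow(1-\theta)y+\theta z$.
>
> When the epoch ends, set $s_m\leftarrow\frac{\psi_m}{Mq_m}\sum a_m$ for honest $m$, summing over the rounds of that epoch. Vectors sent by Byzantine clients are arbitrary.

As in the source, an epoch is charged $C/p+M$ device communications in expectation. For $p=C/M$ this equals $2M$.

### 3.2 THEORETICAL ANALYSIS

We work in the model of the source.

**Assumption 3.1.** The trial function $\hat f$ is convex and $L$-smooth, and $\Delta=\hat f(x^{0,0})-\inf\hat f$ is finite.

**Assumption 3.2.** For all $m\in\mathcal G\cup\{1\}$ and all $x$,
$$\|\nabla f_m(x)-\nabla f(x)\|\le e(\|\nabla f(x)\|),\qquad\text{where } e(r)=\sqrt{\delta_1r^2+\delta_2}.$$

**Assumption 3.3.** Honest stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples, availability indicators and epoch lengths are drawn independently of one another and of the past.

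Selections and Byzantine messages may depend on everything that has already happened. They may not anticipate later draws or the end of the current epoch. The source uses this as well when it averages over $H^k$.

We write $\zeta$, the source's $\zeta(N)$, for a deterministic bound on $\|\nabla\hat f(x)-\nabla f_1(x)\|^2$ at the iterates. Like (2), our results are stated in terms of $\zeta$ itself, so its dependence on the sample size plays no role.

#### 3.2.1 CONVERGENCE RESULT

The function $e$ is $\sqrt{\delta_1}$-Lipschitz. For $\delta_1<1$ there is therefore a unique $\rho\ge0$ with

$$\rho=\sqrt\zeta+e(\rho).\tag{3}$$

It lies between $\sqrt\zeta+\sqrt{\delta_2}$ and $(\sqrt\zeta+\sqrt{\delta_2})/(1-\sqrt{\delta_1})$.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold with $\delta_1<1$, and let the server be an honest client selected in every round. If*
$$\gamma\le\frac{q_1}{8L},\qquad\theta\le\min\Big\{\frac12,\frac{\gamma Lq_1(pM)^2}8\Big\},$$
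*then for every $K\ge1$,*

$$\sqrt{\mathcal E_K(f)}\le\rho+\frac1{1-\sqrt{\delta_1}}\left(\frac{8\Delta}{\gamma K}+\frac{8\gamma L(\sigma^2+\zeta)}{q_1}\right)^{1/2}.\tag{4}$$

*In particular, fix $c>0$ and take $p=C/M$. For every positive $\varepsilon\ge(1+c)\rho$, Algorithm 1 with a suitable stepsize reaches $\varepsilon$-accuracy within*

$$\mathcal O\left(\frac M{q_1}\left(\frac{\Delta L}{\varepsilon^2}+\frac{\Delta L\sigma^2}{\varepsilon^4}\right)\right)\tag{5}$$

*device communications. The constant depends only on $c$ and an upper bound on $\delta_1$.*

In the source (Section 3.1), the server takes part in every round, so $q_1=1$. Then (5) is smaller than (2) by a factor of at least $M/C$. The source also requires
$$\delta_1\le\frac16,\qquad\gamma\le\frac{pq_{\min}}{40L},\qquad\theta\le\frac{\gamma Lp^2q_{\min}}{598},\tag{6}$$
and all these values are allowed here. When $\delta_2=\zeta=0$, there is no restriction on $\varepsilon$. In general, $\rho$ cannot be lowered.

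**Proposition 3.5.** *Let $M\ge3$, $\delta_1\in[0,1)$ and $\delta_2,\zeta\ge0$. There is a one-dimensional instance satisfying Assumptions 3.1–3.3 in which every iterate has $|f'(x)|\ge\rho$. This holds for all $\gamma,\theta,p$, all availabilities and every selection rule.*

The server's participation can be dropped at the cost of a constant factor in the floor.

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold with $\delta_1\le1/6$, and let at least one honest client be selected in every round. If $\gamma\le q_{\min}/(40L)$ and $\theta\le\min\{1/40,\ \gamma Lq_{\min}(pM)^2/8\}$, then*

$$\mathcal E_K(f)\le\frac{7\Delta}{\gamma K}+\frac{7\gamma L\sigma^2}{q_{\min}}+(1-\theta)(8\zeta+12\delta_2).\tag{7}$$

*For $p=C/M$ and $\varepsilon^2\ge16\zeta+24\delta_2$, the bound (5) holds with $q_{\min}$ in place of $q_1$.*

This again covers the range (6). Apart from the unavoidable $\delta_2$ term, each term of (7) is at most its counterpart in the source's Theorem F.5. Unlike (2), the resulting complexity has $1/q_{\min}$ in its first term. This factor is necessary when all clients can be unavailable (Remark A.3).

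## 4 CONCLUSION AND FUTURE WORK

One honest client and one potential suffice to analyze RAP, and they give its exact worst-case error floor. The guarantee says that, up to constants, the other clients cannot spoil the rate the server would obtain alone. It does not show that they improve it. A natural next question is under which assumptions the accumulated gradients provably help.

## A THEORETICAL ANALYSIS

### A.1 NOTATION

Number the rounds $t=0,1,\dots$ across epochs, and let $x_t$ be the iterate entering round $t$. After $x_{t+1}$ is formed, toss an independent coin $c_t\sim\mathrm{Bernoulli}(p)$ and end the epoch if $c_t=1$. This produces the geometric epoch lengths. Let $\mathbb E_t$ denote expectation given the history up to and including the selection in round $t$.

Fix a set $\mathcal S\subseteq\mathcal G$ that meets every selected cohort, and a client $j\in\mathcal S$. Theorem 3.4 uses $\mathcal S=\{1\}$, and Theorem 3.6 uses $\mathcal S=\mathcal G$.

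| Symbol | Meaning |
|---|---|
| $q,\ \lambda$ | $\min_{m\in\mathcal S}q_m$ and $\gamma L/q$ |
| $m_t$ | the least index in $\mathcal S$ selected in round $t$ |
| $u_t,\ b_t$ | $\nabla\hat f(x_t)$ and $\nabla f_{m_t}(x_t)$ |
| $\beta_t$ | $\max_{m\in\mathcal S}\lVert\nabla f_m(x_t)\rVert$ |
| $s^t$ | the surrogate $s_j$ in use during round $t$ |
| $A_t$ | the sum of $a_j$ over the earlier rounds of the current epoch |

### A.2 GENERAL INEQUALITIES AND LEMMAS

By Assumption 3.3, in round $t$ every $m\in\mathcal S$ satisfies

$$\mathbb E_ta_m=\nabla f_m(x_t),\qquad\mathbb E_t\|a_m\|^2\le V_t:=\frac{\beta_t^2+\sigma^2}q.\tag{8}$$

We first show that the cost of the stale surrogate can be paid from a potential.

**Proposition A.1.** *Let $\gamma L\le1$ and $\theta\le\gamma Lq(pM)^2/8$. Put $\mu=1/(M^2q)$ and*
$$W_t=\|s^t\|^2+2\mu\|A_t\|^2,\qquad\Phi_t=\frac2\gamma\big(\hat f(x_t)-\inf\hat f\big)+\frac{2\theta}pW_t .$$
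*Then $\Phi_t\ge0$, $\Phi_0=2\Delta/\gamma$, and*

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-2(1-\theta)\langle u_t,b_t\rangle+\theta\|u_t\|^2+2\lambda(\beta_t^2+\sigma^2).\tag{9}$$

*Proof.* A minimum over a convex hull is at most the value at any generating point. With convexity of $\hat f$, this gives
$$\hat f(x_{t+1})\le(1-\theta)\hat f(x_t-\gamma a_{m_t})+\theta\hat f(x_t-\gamma s^t).$$
Apply the smoothness bound $\hat f(x_t-\gamma w)\le\hat f(x_t)-\gamma\langle u_t,w\rangle+\frac{L\gamma^2}2\|w\|^2$ to both terms. Using (8), $\gamma L\le1$ and $-2\langle u_t,s^t\rangle\le\|u_t\|^2+\|s^t\|^2$, we get

$$\frac2\gamma\big(\mathbb E_t\hat f(x_{t+1})-\hat f(x_t)\big)\le-2(1-\theta)\langle u_t,b_t\rangle+\theta\|u_t\|^2+2\theta\|s^t\|^2+\gamma LV_t.\tag{10}$$

The pair $(s^{t+1},A_{t+1})$ equals $(s^t,A_t+a_j)$ with probability $1-p$. Otherwise it equals $\big(\frac{\psi_j}{Mq_j}(A_t+a_j),0\big)$. Hence

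$$\begin{aligned}\mathbb E_tW_{t+1}&\le(1-p)\|s^t\|^2+(2-p)\mu\,\mathbb E_t\|A_t+a_j\|^2\\&\le W_t-p\|s^t\|^2+\frac{4\mu}pV_t,\end{aligned}\tag{11}$$

where the second line uses Young's inequality $\|A+a\|^2\le\frac{\|A\|^2}{1-p/2}+\frac{\|a\|^2}{p/2}$.

Add $2\theta/p$ times (11) to (10). The terms in $\|s^t\|^2$ cancel, and the coefficient of $V_t$ is $\gamma L+8\theta\mu/p^2\le2\gamma L$. □

Next we turn a bound for one round into a bound at the starting points of epochs.

**Proposition A.2.** *Suppose that $\mathbb E_t\Phi_{t+1}\le\Phi_t-R(x_t)+Z$ for all $t$, with a function $R\ge0$ and a constant $Z\ge0$. Then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb ER(x^{k,0})\le\frac{\Phi_0}K+Z.$$

*Proof.* Let $T$ be the first round of epoch $K-1$, so that $\mathbb ET=(K-1)/p$. The event $\{t\le T\}$ depends only on $c_0,\dots,c_{t-2}$. Multiply the hypothesis by its indicator $I_t$ and take expectations. Since $I_{t+1}\le I_t$ and $\Phi_{t+1}\ge0$,
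$$\mathbb E[I_{t+1}\Phi_{t+1}]+\mathbb E[I_tR(x_t)]\le\mathbb E[I_t\Phi_t]+Z\,\mathbb EI_t .$$
All terms are finite by induction. The case $t=0$ and the sum over all $t$ give, respectively,
$$R(x_0)\le\Phi_0+Z,\qquad\mathbb E\sum_{t=0}^TR(x_t)\le\Phi_0+Z\Big(1+\frac{K-1}p\Big).$$
For $t\ge1$, the point $x_t$ starts an epoch exactly when $c_{t-1}=1$, and this coin is independent of $(x_t,I_t)$. Therefore
$$\sum_{k=0}^{K-1}\mathbb ER(x^{k,0})=(1-p)R(x_0)+p\,\mathbb E\sum_{t=0}^TR(x_t)\le\Phi_0+KZ.\qquad\square$$

### A.3 PROOF OF CONVERGENCE

**Proof of Theorem 3.4.** Take $\mathcal S=\{1\}$, so that $b_t=\nabla f_1(x_t)$ and $\beta_t=\|b_t\|$. Since $\|u_t-b_t\|^2\le\zeta$,
$$2\langle u_t,b_t\rangle\ge\|u_t\|^2+\|b_t\|^2-\zeta.$$
Insert this in (9). The coefficient of $\|u_t\|^2$ becomes $2\theta-1\le0$. With $\kappa=1-\theta-2\lambda\ge1/4$, we are left with
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\kappa\|\nabla f_1(x_t)\|^2+\kappa\zeta+2\lambda(\sigma^2+\zeta).$$
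Proposition A.2 now gives
$$\mathcal E_K(f_1)\le\zeta+U,\qquad U=\frac{8\Delta}{\gamma K}+8\lambda(\sigma^2+\zeta).$$

Let $r=\sqrt{\mathcal E_K(f)}$. It is finite because $(1-\sqrt{\delta_1})\|\nabla f\|\le\|\nabla f_1\|+\sqrt{\delta_2}$ pointwise. Assumption 3.2 and the triangle inequality in $L^2$ give
$$r\le\sqrt\zeta+\sqrt U+e(r).$$
If $r>\rho$, subtracting (3) yields $r-\rho\le\sqrt U+\sqrt{\delta_1}(r-\rho)$. This proves (4).

For $\varepsilon>\rho$, put $\nu=(1-\sqrt{\delta_1})(\varepsilon-\rho)$ and choose
$$\gamma=\frac{q_1}{8L}\cdot\frac{\nu^2}{\nu^2+2(\sigma^2+\zeta)},\qquad K=1+\Big\lfloor\frac{16\Delta}{\gamma\nu^2}\Big\rfloor .$$
Then $U\le\nu^2$, so $r\le\varepsilon$. Producing $x^{0,0},\dots,x^{K-1,0}$ takes $K-1$ epochs, at a cost of
$$2M(K-1)\le\frac{256M\Delta L}{q_1}\left(\frac1{\nu^2}+\frac{2(\sigma^2+\zeta)}{\nu^4}\right).$$
If $\varepsilon\ge(1+c)\rho$, then $\nu\ge(1-\sqrt{\delta_1})\frac c{1+c}\varepsilon$ and $\zeta\le\rho^2\le\varepsilon^2$. This gives (5). □

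**Proof of Theorem 3.6.** Take $\mathcal S=\mathcal G$. Write $g=\nabla f(x_t)$, $r=\|g\|$ and $D=3\delta_2+2\zeta$. We have $\|b_t-g\|\le e(r)$, $\|u_t-g\|\le e(r)+\sqrt\zeta$ and $e(r)^2\le r^2/6+\delta_2$. The estimate of the source's Proposition F.2 then follows by discarding a square:
$$2\langle u_t,b_t\rangle=r^2-\|u_t-g\|^2-\|b_t-g\|^2+\|u_t+b_t-g\|^2\ge\frac{r^2}2-D.$$
Also $(r+e(r))^2\le\frac32r^2+3e(r)^2\le2r^2+3\delta_2$. Hence $\beta_t^2\le2r^2+D$ and $\|u_t\|^2\le2(2r^2+D)$. As $\theta,\lambda\le1/40$, inequality (9) gives
$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t&\le-(1-\theta)\Big(\frac{r^2}2-D\Big)+2(\theta+\lambda)(2r^2+D)+2\lambda\sigma^2\\&\le-\frac27r^2+\frac{43}{40}D+2\lambda\sigma^2 .\end{aligned}$$
Proposition A.2 and $\frac72\cdot\frac{43}{40}\le4(1-\theta)$ prove (7). For the communication bound, take $\gamma=\frac{q_{\min}}{40L}\cdot\frac{\varepsilon^2}{\varepsilon^2+\sigma^2}$ and $K=1+\lfloor28\Delta/(\gamma\varepsilon^2)\rfloor$. The three terms of (7) are then at most $\varepsilon^2/4$, $\varepsilon^2/4$ and $\varepsilon^2/2$. □

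### A.4 PROOF OF THE LOWER BOUND

**Proof of Proposition 3.5.** Let $\mathcal G=\{1,2\}$, and let all other clients send zeros. Define the honest losses by
$$f_1'(x)=x-e(x),\qquad f_2'(x)=x+e(x).$$
Then $f'(x)=x$, and Assumption 3.2 holds with equality. Client 2 uses exact gradients. The server has sample losses $f_1(x)-\xi x$ with $\xi=\pm\sqrt\zeta$ equally likely, and its trusted sample has mean $\sqrt\zeta$. Thus
$$\hat f'(x)=x-e(x)-\sqrt\zeta .$$
This derivative is strictly increasing and $2$-Lipschitz, and by (3) it vanishes at $\rho$. So Assumption 3.1 holds, and $\rho$ is the unique minimizer of $\hat f$.

Start at any $x_0\ge\rho$. Because of the zero vectors, both convex hulls in round $t$ are intervals containing $x_t$. On such an interval, $\hat f$ is minimized at the point nearest to $\rho$. Hence $x_t\ge\rho$ implies $y,z\in[\rho,x_t]$, and so $x_{t+1}\ge\rho$. □

For a concrete counterexample to (2), take $\hat f=f_1=(x-1)^2/2$, $f_2=(x+1)^2/2$ and $x_0=3$. Here $\sigma=\zeta=\delta_1=0$, $L=\delta_2=1$ and $\Delta=2$, yet $\mathcal E_K(f)\ge1$ for every $K$.

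### A.5 REMARKS ON THE MODEL

**Remark A.3 (availability).** Let all clients be honest, with exact gradients, $f_m=\hat f=x^2/2$ and $q_m=q$. Start at $x_0=1$. The iterate cannot move until some $\eta_m$ equals $1$, and the expected number of such events in $K$ epochs is $MqK/p$. Thus $\mathcal E_K(f)\ge1-MqK/p$, and accuracy $1/2$ needs at least $3p/(4Mq)$ epochs. The bound (2) does not depend on $q$ in this instance.

**Remark A.4 (empty epochs).** The source counts communications with $\mathbb EH^k=1/p$, as we do, but some of its sums use the geometric law on $\{0,1,\dots\}$. Our argument also covers that convention for $p<1$. An empty epoch only resets the surrogate to zero, which does not increase $\Phi_t$, so (9) still holds. Now toss the coin before each prospective round: heads ends the epoch, and tails runs the round. This gives
$$\sum_{k=1}^{K-1}\mathbb ER(x^{k,0})=\frac p{1-p}\,\mathbb E\sum_{t<T}R(x_t)\le\frac p{1-p}\big(\Phi_0+Z\,\mathbb ET\big),$$
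where $T=H^0+\dots+H^{K-2}$ has mean $(K-1)(1-p)/p$. Adding $R(x_0)\le\Phi_0+Z$ shows that all our upper bounds hold with $\Delta/(1-p)$ in place of $\Delta$.
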